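# A COMPARISON OF QUADRATIC AND LINEAR PROGRAMMING FORMULATIONS OF COMPLEMENTARITY PROBLEMS ON GRAPHS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Complementarity between disjoint pairs of variables is replaced by complementarity along the edges of a graph. For systems solvable for every right-hand side, two classes of graphs are compared. In the first, some positively weighted sum of the forbidden products is convex on the constraint space. In the second, the solutions are exactly the optima of a linear program with a fixed objective. For uniquely solvable systems with at most three equations, both classes consist of the graphs whose independent sets form a sphere of dimension at most two. The classes differ for four or more equations. Without uniqueness they differ already for three equations, by a parity obstruction, and for five equations neither contains the other.

**Key Words:** linear complementarity problem, convex quadratic programming, conflict graph, inertia, convex polytope.

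The linear complementarity problem (LCP) asks for $z,w\ge0$ with $w-Mz=q$ and $z_iw_i=0$ for all $i$. Its forbidden pairs are disjoint. If they may overlap, as in [10], they form a graph $G$ on $\{1,\dots,N\}$. Given an $m\times N$ matrix $B$ and $b\in R^m$, one then seeks $x$ with

$$\text{CP}(b)\qquad Bx=b,\qquad x\ge0,\qquad x_ix_j=0\ \text{ for every edge } ij \text{ of } G .$$

We call $(G,B)$ a *system with $m$ equations* and say that $G$ *carries* it. The two ends of an edge *conflict*. Throughout, $m\ge1$ and $G$ has no isolated vertices. A system is *complete* if CP($b$) has a solution for every $b\in R^m$, and *uniquely solvable* if it has exactly one for every $b$.

Adler, McLean and Provan [1] process the LCP with positive semi-definite $M$ in polynomial time by working with a single convex quadratic inequality. They contrast this class with the LCP's solvable as linear programs [7], [17]. Both devices make sense on any graph.

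A *weight matrix* of $G$ is a symmetric matrix $A$ with $a_{ij}>0$ when $i$ and $j$ conflict and $a_{ij}=0$ otherwise. For $x\ge0$, the last condition of CP($b$) is equivalent to $x^TAx\le0$. Call the system *monotone* if some weight matrix is positive semi-definite on $\ker B$. Given such an $A$ and rational data, CP($b$) is a convex quadratic program and can be processed in polynomial time [1], [14]. For the LCP, monotone means that $DM$ is positive semi-definite for some positive diagonal $D$.

Call the system *LP-solvable* if there is a vector $c$ such that, for every $b$, the solutions of CP($b$) are exactly the optimal solutions of

$$\text{minimize } c^Tx\quad\text{subject to } Bx=b,\ x\ge0 .$$

(If the optima were only required to be complementary, every graph would qualify, with the single equation $x_1-x_2=b$.)

In this paper we ask whether the two devices can enforce the same patterns of complementarity. That is, do complete monotone systems and complete LP-solvable systems live on the same graphs? The matrix $B$ may be chosen freely in each case, but no variables may be added. On the graph of the LCP both kinds exist, as $M=I$ shows. We prove that the agreement persists for uniquely solvable systems with at most three equations, and that neither restriction can be removed.

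Let $\Delta(G)$ be the simplicial complex of independent sets of $G$, realized as the set of $x\ge0$ with $\sum x_i=1$ and independent support. Complexes of this form are called *flag*. Homology is reduced and rational. Let $\nu(A)$ be the number of negative eigenvalues of $A$, and let the rows of $B_A$ be $\nu(A)$ orthonormal eigenvectors for them. Then $(G,B_A)$ is monotone. Conversely, if $A$ is positive semi-definite on $\ker B$, then

$$\nu(A)\le\operatorname{rank}B\le m. \tag{1}$$

Six lemmas are needed, and their proofs are in the appendix. The first three translate the question into geometry. The last three contain the construction and the obstructions.

**Lemma 1.** (i) If $G$ carries a complete monotone system with $m$ equations, then $\Delta(G)$ has the homology of $S^{m-1}$.

(ii) If $H_{m-1}(\Delta(G))\ne0$, then every weight matrix has $\nu(A)\ge m$. When $\nu(A)=m$, the system $(G,B_A)$ is complete, and it is uniquely solvable if $A$ is nonsingular.

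(iii) If $H_{m-1}(\Delta(G))\ne0$, then in every monotone system on $G$ with $m$ equations, CP($b$) is solvable whenever $Bx=b$, $x\ge0$ is feasible.

**Lemma 2.** $G$ carries a complete LP-solvable system with $m$ equations if and only if there is an $m$-polytope $P=\operatorname{conv}\{p_1,\dots,p_N\}$ such that a set of indices is independent exactly when its points lie on a common facet. In that case $\Delta(G)$ has the homology of $S^{m-1}$. If $P$ is simplicial and the $p_i$ are its distinct vertices, the system can be taken uniquely solvable.

**Lemma 3.** If $G$ carries a complete monotone system with $m\le3$ equations, then a polytope as in Lemma 2 exists.

**Lemma 4.** If $m\le3$ and $\Delta(G)$ is homeomorphic to $S^{m-1}$, then $G$ has a nonsingular weight matrix with $\nu(A)=m$.

**Lemma 5.** Let $P$ be a 3-polytope with four edges at every vertex. Let $G$ be a graph on its vertices whose independent sets are exactly the sets lying on a common facet. If $G$ has a weight matrix with $\nu(A)\le3$, then $P$ has an even number of vertices.

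**Lemma 6.** For all $m\ge4$ and $k\ge1$ there is a graph $G$ such that $\Delta(G)$ is the boundary complex of a simplicial $m$-polytope and every weight matrix has $\nu(A)>k$.

**Theorem.** (a) For $m\le3$, the following are equivalent:

- $G$ carries a uniquely solvable monotone system with $m$ equations;
- $G$ carries a uniquely solvable LP-solvable system with $m$ equations;
- $\Delta(G)$ is homeomorphic to $S^{m-1}$.

(b) A graph that carries a complete monotone system with $m\le3$ equations also carries a complete LP-solvable one. But there is a graph on 15 vertices that carries a complete LP-solvable system with three equations and no complete monotone system.

(c) For all $k\ge m\ge4$ there is a graph that carries a uniquely solvable LP-solvable system with $m$ equations, while every monotone system on it has more than $k$ equations and is not complete.

(d) There is a bipartite graph that carries a complete monotone system with five equations and no complete LP-solvable system.

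*Proof.* (a) For any uniquely solvable system, $x\mapsto Bx/|Bx|$ is a continuous bijection from $\Delta(G)$ to $S^{m-1}$, hence a homeomorphism. Conversely, suppose $\Delta(G)$ is such a sphere. Lemmas 4 and 1(ii) give the monotone system. Every triangulated sphere of dimension at most two is the boundary complex of a polytope, by Steinitz's theorem [12], so Lemma 2 gives the LP-solvable system.

(b) The first assertion follows from Lemmas 3 and 2. For the second, take one variable for each of the 15 edges of the pentagonal bipyramid, and let two variables conflict when their edges are disjoint. Pairwise intersecting edges either share a vertex or form a triangle, and every triangle of the bipyramid bounds a facet.

Now pass to the dual polytope, a pentagonal prism. The independent sets become the sets of its edges that lie on one facet or meet at one vertex. The convex hull $P$ of the midpoints of these edges has one facet for each facet of the prism and one for each vertex of the prism. It has four edges at every vertex. Thus $P$ satisfies the hypotheses of Lemmas 2 and 5, and Lemma 2 gives the LP-solvable system. By Lemmas 2 and 1(i), a complete monotone system would have three equations. By (1) and Lemma 5, the number 15 would then be even.

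(c) Take the graph of Lemma 6 and apply Lemma 2 and (1). A complete monotone system would have $m\le k$ equations by Lemma 1(i).

(d) For a face $E$ of a polytope $Q$, including $\emptyset$ and $Q$, let $I_E$ consist of the vertices of $E$ and the facets containing $E$. An *antiprism* of $Q$ is a polytope whose vertices are indexed by the vertices and facets of $Q$, and whose facets have the vertex sets $I_E$. Dobbins [8] proved that some 4-polytope $Q$ has no antiprism.

Let $G$ join each vertex $v$ of this $Q$ to each facet $F$ not containing it. The maximal independent sets are the $I_E$. Let $K\subset R^5$ be the cone over $Q$, with generators $r_v$ and inner facet normals $n_F$. Put

$$Bx=\sum_v x_vr_v-\sum_F x_Fn_F,\qquad a_{vF}=n_F^Tr_v .$$

On $\ker B$ we have $x^TAx=2\,|\sum x_vr_v|^2$, so the system is monotone. It is complete because projection onto $K$ writes any $b$ as $u-u'$, with $u\in K$, $u'$ in the dual cone, and $u^Tu'=0$.

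Suppose that a polytope $P$ as in Lemma 2 existed. Each singleton is an intersection of two maximal independent sets, namely $\{v\}=I_v\cap I_Q$ and $\{F\}=I_F\cap I_\emptyset$. So the $p_i$ are distinct vertices of $P$, and $P$ is an antiprism of $Q$. This is a contradiction. ∎

We close with four comments. First, by Lemma 1, a single complete monotone system forces all monotone systems with the same graph and number of equations to be solvable whenever they are feasible. Cottle's theorem [6] for the positive semi-definite LCP thus extends to every graph in (a).

Second, connected examples exist for every $m$. Let $\Delta(G)$ be an $(m-1)$-sphere, and let $A$ be a nonsingular weight matrix with $\nu(A)=m$. Subdivide an edge $uv$ of $\Delta(G)$ by a new vertex $w$, and put

$$a_{uv}=\varepsilon,\qquad a_{wu}=a_{wv}=0,\qquad a_{wj}=a_{uj}+a_{vj}\quad(j\ne u,v,w).$$

This is a weight matrix for the new graph. Its form has value $2\varepsilon$ at $e_w-e_u-e_v$, and the corresponding Schur complement is $A-\frac\varepsilon2(e_u-e_v)(e_u-e_v)^T$. For small $\varepsilon>0$ the new matrix is therefore nonsingular with $m$ negative eigenvalues. The complex of noncrossing diagonals of an $(m+3)$-gon arises from the complex of the LCP by such subdivisions [3]. Hence the condition "crossing diagonals are not both positive" is carried by a uniquely solvable monotone system with $m$ equations.

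Third, several ideas are borrowed. Lemma 1 adapts arguments of Minty [18] and Cottle [6], with a homological test for covering of the kind used in [13]. Lemma 2 is the lifting argument of [21].

The closest earlier work on Lemmas 4–6 concerns the inertia bound for independent sets. Kwan and Wigderson [15] conjectured that graphs of independence number two can force arbitrarily many nonpositive eigenvalues. Tang, Zhang and Elphick [19] proved this, and [4] improves their estimate. Those results are quantitative and allow weights of either sign. However, their statements count zero eigenvalues, which cost no equations here. Lemma 6 counts only negative ones. Its proof combines the use of the Borsuk–Ulam theorem in [16] with the criterion of Connelly and Gortler [5] for rigidity of complete bipartite frameworks. I have not found the comparison of the two classes, the construction of Lemma 4, or the obstruction of Lemma 5 in the literature.

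Finally, the example in (d) is not uniquely solvable. We leave open whether a uniquely solvable example exists, and whether four equations suffice.

## APPENDIX

We write $\langle x,y\rangle=x^TAy$, and $e_j$ for the unit vectors.

**Proof of Lemma 1.** Let $A$ be positive semi-definite on $\ker B$, where $B$ has $d$ rows. If $x$ and $x'$ solve the same CP($b$), then

$$0\le\langle x-x',x-x'\rangle=-2\langle x,x'\rangle\le0. \tag{2}$$

So the union of their supports is independent.

Suppose that $Bx\ne0$ on $\Delta=\Delta(G)$, and put $\pi(x)=Bx/|Bx|$. By (2), the fibres of $\pi$ are convex. A continuous surjection of compact polyhedra with acyclic fibres preserves homology (the Vietoris–Begle theorem [2]). The image $\pi(\Delta)$ is a subcomplex of some triangulation of $S^{d-1}$. Hence

$$H_j(\Delta)=0\ \text{ for } j\ge d,\qquad H_{d-1}(\Delta)\ne0\iff\pi\text{ is onto}. \tag{3}$$

When $\pi$ is onto, $\Delta$ has the homology of $S^{d-1}$. Note also that $Ax$ is nonnegative and nonzero for $x\in\Delta$, since $G$ has no isolated vertices.

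(i) Suppose $x\in\Delta$ and $Bx=0$. The form is positive semi-definite on $\ker B$ and vanishes at $x$, so $Ax$ is orthogonal to $\ker B$. Thus $Ax=B^T\lambda$ with $\lambda\ne0$. Then $\lambda^Tb\ge0$ for every feasible $b$, contrary to completeness. So $\pi$ is defined, and completeness makes it onto.

(ii) By the choice of $B_A$,

$$B_Ax=0\ \text{ and }\ \langle x,x\rangle=0\quad\text{imply}\quad Ax=0. \tag{4}$$

Hence $\pi$ is defined for $B_A$. Now (3) gives $\nu(A)\ge m$, with completeness in case of equality. For nonsingular $A$, uniqueness follows from (2) and (4).

(iii) Let $B$ have $m$ rows, and let the weight matrix $A$ be positive semi-definite on $L=\ker B$. By (1) and (ii), $\nu(A)=\operatorname{rank}B=m$. So $L$ has the largest possible dimension for a subspace on which the form is nonnegative.

We first show that $Ay\ge0$ implies $\langle y,y\rangle\ge0$. By (ii) there is $z\ge0$ with $\langle z,z\rangle=0$ and $B_Az=B_Ay$. Then

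$$0\le\langle y-z,y-z\rangle=\langle y,y\rangle-2z^TAy\le\langle y,y\rangle .$$

Now let $b$ be feasible. A quadratic function bounded below on a nonempty polyhedron attains its minimum [11]. Let $x$ minimize $\langle x,x\rangle$ subject to $Bx=b$, $x\ge0$. The Kuhn–Tucker conditions give

$$Ax=B^T\lambda+s,\qquad s\ge0,\qquad s^Tx=0 .$$

By maximality $L\supseteq\ker A$, so $B^T\lambda=Au$ for some $u$. Since $\langle u,L\rangle=0$, maximality also gives $\langle u,u\rangle\le0$. For $y=x-u$ we have $Ay=s$ and $\langle x,y\rangle=0$. Therefore

$$0\ge\langle u,u\rangle=\langle x,x\rangle+\langle y,y\rangle\ge\langle x,x\rangle,$$

and $x$ solves CP($b$). ∎

**Proof of Lemma 2.** By duality, $x\ge0$ is optimal for the right-hand side $Bx$ if and only if the constraints indexed by its support are all tight at some point of $D=\{y:B^Ty\le c\}$.

Let the system be complete and LP-solvable. Then $D$ is nonempty, and it is bounded because the columns $B_i$ positively span $R^m$. The independent sets are exactly the sets of constraints that are tight at a common point of $D$. A constraint tight on all of $D$ would be an isolated vertex of $G$. So some $y_0$ satisfies $B^Ty_0<c$. Put $p_i=B_i/(c_i-B_i^Ty_0)$. The convex hull of these points is the polar of $D-y_0$, and it has the required property.

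Conversely, place the origin inside $P$, let $B$ have columns $p_i$, and let $c=(1,\dots,1)^T$. The criterion above shows that the system is LP-solvable. The cones over the facets cover $R^m$, so it is complete. It is uniquely solvable when $P$ is simplicial with distinct vertices $p_i$.

Finally, $B$ maps $\Delta(G)$ onto the boundary of $P$. The fibre over a point consists of all its representations as a convex combination of the $p_i$, so it is convex. The Vietoris–Begle theorem gives the assertion on homology. ∎

**Proof of Lemma 3.** By Lemma 1 and (1) we may take $B=B_A$, with $\nu(A)=m$. For a maximal independent set $I$, let $C_I$ be the cone generated by the columns $B_i$, $i\in I$. These cones cover $R^m$. They are pointed because $Bx\neq0$ on $\Delta(G)$.

Let $J$ be another maximal independent set. On vectors supported in $I$, consider $\ell(x)=\sum_{j\in J}\langle x,e_j\rangle$. By (4), it is a linear function of $Bx$. Moreover $\ell(e_i)=0$ for $i\in I\cap J$, and $\ell(e_i)>0$ for $i\in I\setminus J$ by maximality of $J$.

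If $x,x'\ge0$ are supported in $I$ and $J$ respectively and $Bx=Bx'$, then $Ax=Ax'$ by (2) and (4), so $\ell(x)=0$. Thus $C_I\cap C_J$ is the proper face of $C_I$ on which $\ell$ vanishes. It follows that the $C_I$ are the maximal cones of a complete pointed fan, and that $B_i\in C_J$ if and only if $i\in J$.

For $m\le3$, such a fan is combinatorially equivalent to the fan over the faces of an $m$-polytope $P$. This is clear for $m\le2$ and is Steinitz's theorem for $m=3$. Choose $p_i$ in the relative interior of the face that corresponds to the smallest cone containing $B_i$. Every vertex of $P$ is chosen, and $p_i$ lies on the facet corresponding to $J$ exactly when $i\in J$. ∎

**Proof of Lemma 4.** If $G$ consists of $m$ disjoint edges, its adjacency matrix works. This covers $m=1$, the 4-cycle and the octahedron. Every other flag sphere $\Delta'$ of dimension one or two has an edge $v'v''$ whose contraction to a vertex $v$ gives a flag sphere $\Delta$. This is obvious for cycles and is proved in [20] for 2-spheres. By induction, let $A$ be a nonsingular weight matrix for $\Delta$ with $\nu(A)=m$.

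Let $X$ be the set of vertices other than $v',v''$ that are joined in $\Delta'$ to $v'$ but not to $v''$. Define $Y$ in the same way with $v'$ and $v''$ exchanged.

*Claim.* There is a vector $t$ with $\langle t,t\rangle<0$ such that $s=At$ is positive on $X$, negative on $Y$, and zero at $v$ and at the common neighbours of $v'$ and $v''$ in $\Delta'$.

For $m=2$ we have $X=\{x\}$ and $Y=\{y\}$, and $t=e_y-e_x$ will do.

Let $m=3$. There are two common neighbours $p$ and $r$. The link of $v$ is a cycle made of two paths $p,x_1,\dots,x_k,r$ and $p,y_1,\dots,y_l,r$, whose interiors are $X$ and $Y$. A flag 2-sphere has no vertex of degree three, so $k,l\ge1$. Since $\Delta$ is flag, two distinct vertices of the link conflict exactly when they are not consecutive.

Let $W$ be spanned by the $e_j$ with $j$ in the link, and choose $w$ in conflict with $v$. The map

$$z\mapsto z-\frac{\langle z,e_w\rangle}{a_{vw}}\,e_v$$

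preserves the form on $W$, and its image is orthogonal to $e_v$ and $e_w$ with respect to the form. The plane of $e_v,e_w$ has one negative square, so $W$ has at most two. The plane of $e_p,e_r$ also has one. Hence

$$W'=\{z\in W:\langle z,e_p\rangle=\langle z,e_r\rangle=0\}$$

has at most one negative square.

For $j\in X\cup Y$ put $f_j=e_j-(a_{jr}e_p+a_{jp}e_r)/a_{pr}$. Then $f_j\in W'$ and

$$\langle f_i,f_j\rangle=a_{ij}-\frac{a_{ir}a_{jp}+a_{ip}a_{jr}}{a_{pr}} .$$

This number is at most zero when $i=j$, and is zero when $i=j\in\{x_1,y_1\}$. It is negative when $i,j$ are consecutive in $X$ or in $Y$. It equals $a=a_{x_1y_1}>0$ when $i=x_1$ and $j=y_1$. So $t=f_{y_1}-f_{x_1}$ satisfies

$$\langle t,t\rangle=-2a,\qquad\langle t,f_{x_1}\rangle=a,\qquad\langle t,f_{y_1}\rangle=-a .$$

Write $f_j=\alpha_jt+h_j$ with $\langle t,h_j\rangle=0$. The form is positive semi-definite on the orthogonal complement of $t$ in $W'$, and $\langle h_j,h_j\rangle\le2a\alpha_j^2$. By the Cauchy–Schwarz inequality,

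$$\langle f_i,f_j\rangle\ge-2a\,(\alpha_i\alpha_j+|\alpha_i\alpha_j|).$$

For consecutive $i,j$ this forces $\alpha_i\alpha_j>0$. Since $s_j=\langle t,f_j\rangle=-2a\alpha_j$, the vector $s$ is positive on all of $X$ and negative on all of $Y$. Also $s_p=s_r=s_v=0$ because $t\in W'$. The claim is proved.

Keep the weights not involving $v$. Put $a'_{v'v''}=0$, and for $j\ne v$ put

$$a'_{v'j}=a_{vj}+\varepsilon\max(-s_j,0),\qquad a'_{v''j}=a_{vj}+\varepsilon\max(s_j,0).$$

By the claim, $A'$ is a weight matrix for $\Delta'$ whenever $\varepsilon>0$. Take the old basis with $e_{v'}$ in place of $e_v$, and adjoin $(e_{v''}-e_{v'})/\varepsilon$. As $\varepsilon\to0$, the matrix of the new form in this basis tends to

$$\begin{bmatrix}A&s\\ s^T&0\end{bmatrix}.$$

The Schur complement of $A$ is $-s^TA^{-1}s=-\langle t,t\rangle>0$. So for small $\varepsilon$, the matrix $A'$ is nonsingular and $\nu(A')=m$. ∎

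**Proof of Lemma 5.** Work in $W=R^N/\ker A$, and identify each vertex with the image of its unit vector. The form on $W$ is nondegenerate with at most three negative squares. It vanishes identically on the span $T_F$ of the vertices of a facet $F$, so $\dim T_F\le3$.

Let facets $F$ and $F'$ share the edge $uv$, and let $w\in F$ and $w'\in F'$ be vertices off this edge. No facet contains $u,v,w,w'$, so this set is not independent. Hence

$$\langle w,w'\rangle>0. \tag{5}$$

Applying (5) at the other edge of $F$ through $v$ gives a vertex orthogonal to $v$ but not to $u$. The same holds with $u$ and $v$ exchanged, so $u$ and $v$ are linearly independent. Thus $\dim T_F=3$, and $u,v$ span the kernel of $\langle\cdot,w'\rangle$ on $T_F$. By (5), all choices of $w$ are positive multiples of one another modulo $u$ and $v$. The same is true of $w'$.

Let $C$ be the Clifford algebra of $W$. This is the associative algebra generated by $W$ with the relations $zz'+z'z=\langle z,z'\rangle$. The products of distinct members of a basis of $W$, taken in increasing order, form a basis of $C$. Put

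$$S_F=\{s\in C: zs=0\ \text{ for all } z\in T_F\}.$$

This space is nonzero, since it contains the product of a basis of $T_F$.

For $s\in S_F$, the element $w's$ is annihilated by $u$, $v$ and $w'$, so it lies in $S_{F'}$. Up to a positive factor, it does not depend on the choice of $w'$. Also $ww's=\langle w,w'\rangle s$. Crossing an edge therefore defines a bijection from the rays of $S_F$ to those of $S_{F'}$, and crossing back gives its inverse.

Consider a vertex whose neighbours on $P$ are $p,q,p',q'$ in cyclic order. Start in the facet containing it and $p,q$, and go once around it. An element $s$ is carried to

$$q\,p\,q'p's=-\,q\,q'\,p\,p's=-\langle p,p'\rangle\langle q,q'\rangle\,s, \tag{6}$$

because $\langle p,q'\rangle=0$. By (5), this is a negative multiple of $s$.

In particular, the circuit of a vertex fixes every line through the origin. The boundary of $P$ is simply connected, so every closed walk through adjacent facets does the same. We can therefore choose nonzero $s_F\in S_F$ whose lines correspond across every edge. Give an edge the sign $+1$ if crossing it takes the ray of $s_F$ to that of $s_{F'}$, and $-1$ otherwise. The sign is the same in both directions.

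By (6), the product of the four signs at any vertex is $-1$. In the product over all $N$ vertices, each edge occurs twice. Hence $(-1)^N=1$. ∎

**Proof of Lemma 6.** Take a centrally symmetric triangulation of the unit sphere $S^{k^2}$ with more than $m$ vertices and with all simplices of diameter less than $1/2$. Form a graph $H$ on its vertices by joining $i$ to $j$ whenever $i$ and $-j$ lie in a common simplex. Joined vertices satisfy $|i+j|<1/2$, so $H$ has no loops or triangles. Distinct vertices $i,i'$ of one simplex are both joined to $-i$, and so are not joined to each other.

*Claim.* Every weight matrix of the complement of $H$ has $\nu(A)>k$.

Suppose not. Then

$$a_{ij}=f_i^Tf_j-g_i^Tg_j$$

for some vectors $f_i$ and some $g_i\in R^k$. The zero diagonal gives $|f_i|=|g_i|$. Extend $i\mapsto g_ig_i^T$ linearly over the simplices. By the Borsuk–Ulam theorem, this map into $R^{k^2}$ takes the same value at two antipodal points. So there are a simplex with vertex set $I$, the opposite set $J=-I$, and positive coefficients such that

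$$S=\sum_{i\in I}\lambda_ig_ig_i^T=\sum_{j\in J}\mu_jg_jg_j^T .$$

All these $g_i$ and $g_j$ lie in the range of $S$. We may thus choose a matrix $U$ with $US=\sum_J\mu_jf_jg_j^T$.

For $i\in I$ and $j\in J$ we have $a_{ij}=0$, that is, $f_j^Tf_i=g_j^Tg_i$. Multiplying by $\mu_jg_j$ and summing over $J$ gives $SU^Tf_i=Sg_i$. Hence

$$(Ug)^Tf_i=g^Tg_i\qquad\text{for } i\in I\text{ and } g\text{ in the range of }S. \tag{7}$$

Using (7) in the first sum below and the definition of $U$ in the second, we obtain

$$\sum_I\lambda_i|f_i-Ug_i|^2=\operatorname{tr}USU^T-\operatorname{tr}S,\qquad \sum_J\mu_j|f_j-Ug_j|^2=\operatorname{tr}S-\operatorname{tr}USU^T .$$

Both sums must vanish, so $f_l=Ug_l$ for all $l\in I\cup J$. Then (7) gives $a_{ii'}=0$ for all $i,i'\in I$. Distinct vertices of a simplex have $a_{ii'}>0$, so $I=\{i\}$ and $J=\{j\}$ with $j=-i$.

Now $g_j=\pm g_i$ and $f_j=\pm f_i$ with the same sign, so rows $i$ and $j$ of $A$ agree up to sign. But another vertex $i'$ of a simplex containing $i$ has $a_{i'i}>0$ and $a_{i'j}=0$. This contradiction proves the claim.

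It remains to place $H$ in a polytope. Identify its vertices with those of a cyclic $m$-polytope. Since $m\ge4$, every two vertices span an edge [12]. In order of decreasing dimension, make a stellar subdivision at every proper face of positive dimension that is not an edge of $H$. The result is the boundary complex of a simplicial $m$-polytope, because stellar subdivision preserves this property [9].

A face of the new complex consists of a set $\tau$ of old vertices together with the new vertices of a chain of subdivided faces, all containing $\tau$. Here $\tau$ is empty, a vertex, or an edge of $H$. Since $H$ has no triangles, these conditions can be tested on pairs of vertices. The complex is therefore $\Delta(G)$, where $G$ is the complement of its edge graph.

The old vertices induce the complement of $H$ in $G$. By the claim, every weight matrix of $G$ has a principal submatrix with more than $k$ negative eigenvalues. Hence $\nu(A)>k$. ∎

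## REFERENCES

[1] Adler, I., R. P. McLean and J. S. Provan, An Application of the Khachian-Shor Algorithm to a Class of Linear Complementary Problems, Cowles Foundation Discussion Paper No. 549, 1980.

[2] Begle, E. G., The Vietoris Mapping Theorem for Bicompact Spaces, Ann. of Math., 51 (1950), pp. 534-543.

[3] Buchstaber, V. M. and V. D. Volodin, Combinatorial 2-Truncated Cubes and Applications, in Associahedra, Tamari Lattices and Related Structures, Progress in Mathematics, 299 (2012), pp. 161-186.

[4] Chen, Z. and X.-D. Zhang, The Order of the Inertia Bound for Random Graphs, arXiv:2611.27000, 2026.

[5] Connelly, R. and S. J. Gortler, Universal Rigidity of Complete Bipartite Graphs, Discrete Comput. Geom., 57 (2017), pp. 281-304.

[6] Cottle, R. W., Note on a Fundamental Theorem in Quadratic Programming, J. SIAM, 12 (1964), pp. 663-665.

[7] Cottle, R. W. and J. S. Pang, On Solving Linear Complementarity Problems as Linear Programs, Mathematical Programming Study, 7 (1978), pp. 88-107.

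[8] Dobbins, M. G., Antiprismlessness, or: Reducing Combinatorial Equivalence to Projective Equivalence in Realizability Problems for Polytopes, Discrete Comput. Geom., 57 (2017), pp. 966-984.

[9] Ewald, G. and G. C. Shephard, Stellar Subdivisions of Boundary Complexes of Convex Polytopes, Math. Ann., 210 (1974), pp. 7-16.

[10] Fischer, T. and M. E. Pfetsch, Branch-and-Cut for Linear Programs with Overlapping SOS1 Constraints, Mathematical Programming Computation, 10 (2018), pp. 33-68.

[11] Frank, M. and P. Wolfe, An Algorithm for Quadratic Programming, Naval Res. Logist. Quart., 3 (1956), pp. 95-110.

[12] Grünbaum, B., Convex Polytopes, 2nd ed., Springer, 2003.

[13] Joswig, M. and G. M. Ziegler, Convex Hulls, Oracles, and Homology, J. Symbolic Comput., 38 (2004), pp. 1247-1259.

[14] Kozlov, M. K., S. P. Tarasov and L. G. Khachiyan, Polynomial Solvability of Convex Quadratic Programming, Soviet Math. Dokl., 20 (1979), pp. 1108-1111.

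[15] Kwan, M. and Y. Wigderson, The Inertia Bound is Far from Tight, arXiv:2312.04925, 2023.

[16] Lovász, L., Kneser's Conjecture, Chromatic Number, and Homotopy, J. Combin. Theory Ser. A, 25 (1978), pp. 319-324.

[17] Mangasarian, O. L., Linear Complementarity Problems Solvable by a Single Linear Program, Mathematical Programming, 10 (1976), pp. 263-270.

[18] Minty, G. J., Monotone (Nonlinear) Operators in Hilbert Space, Duke Math. J., 29 (1962), pp. 341-346.

[19] Tang, Q., S. Zhang and C. Elphick, Inertia, Independence and Expanders, arXiv:2505.07305, 2025.

[20] Volodin, V. D., Combinatorics of Flag Simplicial 3-Polytopes, arXiv:1212.4696, 2012.

[21] Walkup, D. W. and R. J.-B. Wets, Lifting Projections of Convex Polyhedra, Pacific J. Math., 28 (1969), pp. 465-475.
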